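# Higher order semidefinite bounds for the fractional chromatic number of lexicographic products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász theta number and the fractional chromatic number $\chi^*$ are both multiplicative under the lexicographic product of graphs. Gvozdenović and Laurent placed between them a semidefinite bound $\psi$ and a hierarchy of bounds $\psi^{(r)}$. We show that $\psi$ and $\psi^{(r)}$ ($r\ge2$) do not inherit this product rule, and that no fixed increase of the order restores it. We give explicit graphs $F_k$ on $k^2+1$ nodes, perfect after the deletion of one node, for which $\psi=\chi^*$. For every $r$, and every $k$ large enough in terms of $r$, the bound $\psi^{(r)}$ on the $m$th lexicographic power of $F_k$ falls short of $\chi^*$ by a factor that is exponential in $m$ for large $m$. The same gap occurs for Lasserre's bounds on the stability number. In particular, the substitution lemma for perfect graphs has no analogue at any order $r\ge2$. In the other direction, for all $r$ and $\varepsilon>0$ there is an order $p$, independent of the number of factors, such that $\psi^{(p)}$ of a lexicographic product with $N$ nodes is at least $N^{-\varepsilon}$ times the product of the values of $\psi^{(r)}$ on the factors.

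## 1. Introduction

The lexicographic product $G[H]$ is obtained by substituting a copy of $H$ for each node of $G$. The classic parameters of the stable set and coloring problems behave well under this operation. The identity

$$\beta(G[H])=\beta(G)\beta(H) \tag{1.1}$$

holds for the stability number $\alpha$, for the fractional chromatic number $\chi^*$ [17, Corollary 3.4.5], and for the theta numbers $\vartheta(G)$ and $\overline\vartheta(G):=\vartheta(\overline G)$ [8, Section 21]. Moreover, the theta relaxation gives the stable set polytope precisely for perfect graphs [5], and Lovász's substitution lemma [12] shows that these graphs are closed under substitution.

Gvozdenović and Laurent [6] introduced a hierarchy of bounds

$$\overline\vartheta(G)=\psi^{(1)}(G)\le\psi^{(2)}(G)\le\dots\le\psi^{(\alpha(G))}(G)=\chi^*(G), \tag{1.2}$$

a companion of Lasserre's bounds $\mathrm{las}^{(r)}(G)$ for $\alpha(G)$ [9]. In [7] they computed two cheaper bounds $\psi(G)$ and $\psi_K(G)$, where $K$ is a clique. These lie between the first two terms of (1.2) and can be much stronger than the theta number.

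Both ends of (1.2) satisfy (1.1). It is thus natural to ask whether the intermediate bounds do as well, and more generally whether a gain over the theta number survives in a product. For instance, *if $\psi$ finds the fractional chromatic number of each factor, does some fixed order of the hierarchy find that of the product?*

We show that the answer is negative. Let $F_k$ be obtained from the $k\times k$ rook's graph $K_k\square K_k$ by deleting the edges inside one column and joining the nodes of that column to a new node $h$. Thus $F_2$ is the 5-cycle. A single semidefinite constraint from [7], the one attached to $h$, gives

$$\psi(F_k)=\psi_{\{h\}}(F_k)=\chi^*(F_k)=k+\tfrac1k .$$

Our main result (Theorem 3.5) concerns the lexicographic powers $F_k^m$. For every $r$ there is $k_r$ such that, for each $k\ge k_r$, there is $c>1$ with

$$\psi^{(r)}(F_k^m)\le c^{-m}\chi^*(F_k^m),\qquad \mathrm{las}^{(r)}(F_k^m)\ge c^m\alpha(F_k^m)\qquad\text{for all large } m. \tag{1.3}$$

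Hence no graph parameter nested between $\psi$ and some $\psi^{(r)}$ satisfies (1.1), and order 1 is the only order at which exactness of Lasserre's relaxation is preserved by substitution.

The gap in (1.3) is a fixed power of the number of nodes. Our second result (Theorem 4.3) shows that for $\psi^{(r)}$ this power must tend to zero as the order grows. Namely, if $G$ is the lexicographic product of any graphs $G_1,\dots,G_m$ and $p\ge4r$ is even, then

$$\psi^{(p)}(G)\ \ge\ |V(G)|^{-(38r+5\log_2p)/(p-1)}\prod_{i=1}^m\psi^{(r)}(G_i). \tag{1.4}$$

The closest earlier work deals with variants of the theta number. Their product rules are studied by Cubitt et al. [2, Appendix A] and by Roberson [16, Section 8.1], and Vrana [19, Section 4.4] lists further parameters that are multiplicative under the lexicographic product. Lipták and Tunçel [11] showed that subdivisions and related operations can increase the Lovász–Schrijver ranks of a graph. Graph products are also a standard tool for amplifying a gap that is already present in the factors, as in Feige [3] and Tulsiani [18]. In (1.3), for $r\ge2$, the factors have no gap, and the gap is created by the product.

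**Contents of the paper.** In Section 2 we recall the bounds, reformulate them in terms of signed measures and collect some tools. Section 3 is devoted to the graphs $F_k$ and the proof of (1.3). Its key step turns a certificate of degree $r$ for $F_k[H]$ into a weaker certificate of degree $r-1$ for $H$. In Section 4 we prove (1.4).

**Notation.** The graph $G[H]$ has node set $V(G)\times V(H)$, with $(v,j)$ adjacent to $(v',j')$ if $vv'\in E(G)$, or if $v=v'$ and $jj'\in E(H)$. This product is associative. We set $G^0:=K_1$ and $G^{m+1}:=G[G^m]$. The collection of stable sets of $G$ is $\mathcal S(G)$, and

$$z(S):=|S|/\alpha(G)$$

is the relative size of $S\in\mathcal S(G)$, the graph being clear from the context. The function $1_v$ takes the value 1 on the sets containing $v$ and 0 on the others. The all-ones vector is $e$, and $w(S):=\sum_{v\in S}w_v$.

Let $q$ be a function from $\mathcal S(G)$, or from the collection of all subsets of a finite set, to a Euclidean space. We say that $q$ has *degree at most $r$* if it can be written as $q(S)=\sum_{I\subseteq S,\,|I|\le r}q_I$. Equivalently, $q(S)$ is a polynomial of degree at most $r$ in the incidence vector of $S$.

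## 2. Graph parameters

**2.1. The bounds.** Let $G=(V,E)$. Given a vector $x$ indexed by subsets of $V$, set $M_r(x):=(x_{I\cup J})_{|I|,|J|\le r}$. Then

$$\mathrm{las}^{(r)}(G):=\max\ \sum_{v\in V}x_v\quad\text{s.t.}\quad M_r(x)\succeq0,\ \ x_\emptyset=1,\ \ x_{uv}=0\ (uv\in E), \tag{2.1}$$

$$\psi^{(r)}(G):=\min\ x_\emptyset\quad\text{s.t.}\quad M_r(x)\succeq0,\ \ x_v=1\ (v\in V),\ \ x_{uv}=0\ (uv\in E). \tag{2.2}$$

For $h\in V$, let $M_2(h;x)$ be the principal submatrix of $M_2(x)$ indexed by $\emptyset$, the singletons and the pairs containing $h$. Replacing $M_r(x)\succeq0$ by the conditions $M_2(h;x)\succeq0$ ($h\in V$) turns (2.1) into Laurent's bound $\ell(G)$ [10], and (2.2) into $\psi(G)$. In all these programs the constraints force $x_I=0$ whenever $I$ contains an edge, since a zero diagonal entry forces a zero row.

For a clique $K$, the bound $\psi_K(G)$ is obtained from (2.2) by imposing $x_I=0$ for all such $I$ and using the principal submatrix of $M_2(x)$ indexed by $\emptyset$, the singletons and the pairs meeting $K$. Both $\psi$ and $\psi_K$ are at most $\psi^{(2)}$, and $\alpha\le\mathrm{las}^{(2)}\le\ell$; see [7].

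**2.2. Signed measures.** A *measure on $G$* is a vector $\mu\in\mathbb R^{\mathcal S(G)}$, whose entries may be negative. We write

$$\mu(f):=\sum_S\mu_Sf(S),\qquad \|\mu\|:=\sum_S|\mu_S|.$$

The *mass* of $\mu$ is $\mu(1)$, its *marginals* are the numbers $\mu(1_v)$, and its *moments* are the numbers $x_I=\sum_{S\supseteq I}\mu_S$. Call $\mu$ *$r$-positive* if $\mu(\|q\|^2)\ge0$ for all $q$ of degree at most $r$, that is, if $M_r(x)\succeq0$.

By Möbius inversion, every vector $x$ vanishing on the nonstable sets consists of moments of a measure. Hence $\mathrm{las}^{(r)}(G)/\alpha(G)$ is the maximum of $\mu(z)$ over the $r$-positive measures of mass 1, and $\psi^{(r)}(G)$ is the least mass of an $r$-positive measure with all marginals equal to 1.

We use two operations on measures. For $\mu$ on $G$ and $\nu$ on $H$, the measure $\mu\otimes\nu$ on $G[H]$ is given by

$$(\mu\otimes\nu)(f):=\sum_{S,T}\mu_S\nu_Tf(S\times T).$$

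For $\theta\in[0,1]$, the *thinning* $\mu_\theta$ is given by $\mu_\theta(f):=\mathbb E\sum_S\mu_Sf(S\cap R)$, where $R$ contains each node independently with probability $\theta$.

**Lemma 2.1.** *If $\mu$ and $\nu$ are $r$-positive, then so are $\mu\otimes\nu$ and $\mu_\theta$. Moreover, $\|\mu\otimes\nu\|\le\|\mu\|\|\nu\|$ and $\|\mu_\theta\|\le\|\mu\|$. If $f$ has degree at most $d$, then $\mu_\theta(f)$ is a polynomial in $\theta$ of degree at most $d$, whose derivative at $0$ is $\sum_v(f(\{v\})-f(\emptyset))\,\mu(1_v)$.*

*Proof.* The moment of $\mu\otimes\nu$ at a set $I$ is the product of the moments of $\mu$ and $\nu$ at the two projections of $I$. Its moment matrix is thus an entrywise product of two positive semidefinite matrices. For fixed $R$, the map $q\mapsto q(\cdot\cap R)$ does not increase the degree, so $\mu_\theta$ is $r$-positive. The norm bounds are immediate, and the last assertion follows from $\mu_\theta(f)=\sum_If_I\,\theta^{|I|}x_I$. ∎

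Masses and marginals multiply under $\otimes$, so that

$$\psi^{(r)}(G[H])\le\psi^{(r)}(G)\,\psi^{(r)}(H),\qquad \mathrm{las}^{(r)}(G[H])\ge\mathrm{las}^{(r)}(G)\,\mathrm{las}^{(r)}(H). \tag{2.3}$$

We will need a form of duality which also controls the norm of the measure.

**Lemma 2.2.** *Let $\varepsilon>0$, and assume that no vector-valued function $q$ of degree at most $r$ satisfies*

$$1-z(S)-\varepsilon\ \le\ \|q(S)\|^2\ \le\ 1-z(S)\qquad(S\in\mathcal S(G)). \tag{2.4}$$

*Then there are $\delta\in(0,1]$ and an $r$-positive measure $\mu$ on $G$ with*

$$\mu(1)=1,\qquad \mu(z)=1+\delta,\qquad \|\mu\|\le1+2\delta/\varepsilon .$$

*Proof.* The functions $\|q\|^2$ form a convex cone in $\mathbb R^{\mathcal S(G)}$. It is generated by the squares $f^2$ of the scalar functions of degree at most $r$ with $\sum_Sf(S)^2=1$. These form a compact subset of a hyperplane avoiding the origin, so the cone is closed.

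By assumption the cone is disjoint from the compact box described by (2.4). Hence some $r$-positive measure $\mu$ is negative on the whole box. Setting $\delta:=\mu(z-1)$ and $\mu^-:=\sum_S\max(-\mu_S,0)$, this means that $\delta>\varepsilon\mu^-$.

Scale $\mu$ so that $\delta\le1$ and $\mu(1)\le1$, and then add weight $1-\mu(1)$ to a maximum stable set. This addition leaves $\delta$ unchanged and does not increase $\mu^-$. Finally, $\|\mu\|=\mu(1)+2\mu^-$. ∎

**2.3. Bounded functions of low degree.** Markov's inequality states that a polynomial of degree at most $r$ which is bounded by $b$ in absolute value on $[0,1]$ has its derivative bounded by $2r^2b$ there. By taking inner products with unit vectors, it extends to vector-valued polynomials. Its use on symmetrized functions on the cube goes back to Nisan and Szegedy [14]. The next lemma is a vector-valued variant of the influence bounds in [4].

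**Lemma 2.3.** *Let $q$ have degree at most $r$ on the subsets of a finite set $A$, with $\|q\|\le b$ everywhere. Set $d_v:=q(A\setminus v)-q(A)$. Then*

$$\Big\|\sum_{v\in A}d_v\Big\|\le2r^2b,\qquad \sum_{v\in A}\|d_v\|^2\le16r^4b^2 .$$

*Proof.* Given $B\subseteq A$, delete each element of $B$ from $A$ independently with probability $\theta$. The expected value of $q$ is a polynomial in $\theta$ of degree at most $r$, with derivative $\sum_{v\in B}d_v$ at $0$. Thus $\|\sum_{v\in B}d_v\|\le2r^2b$ for all $B$. It follows that $\|\sum_v\pm d_v\|\le4r^2b$ for any choice of signs. Squaring and averaging over the signs gives the second inequality. ∎

## 3. Bounds for the powers of $F_k$

For $k\ge2$, the graph $F_k$ has nodes $h$ and $(i,j)$ for $1\le i,j\le k$. Two nodes in the same row are adjacent, as are two nodes in the same column $j\le k-1$. The node $h$ is adjacent to the nodes of column $k$. We call the nodes in columns $1,\dots,k-1$ *inner*. The group $\Gamma:=\mathrm{Sym}(k)\times\mathrm{Sym}(k-1)$ acts on $F_k$ by permuting the rows and the first $k-1$ columns.

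A stable set avoiding $h$ has at most one node in each row. A stable set containing $h$ has at most one further node in each of the first $k-1$ columns, and none in the last one. Thus $\alpha(F_k)=k$.

**3.1. The bounds for a single factor.** For $t=0,1,2$, let $\pi_t$ be the uniform distribution on the maximum stable sets with exactly $t$ nodes in column $k$. Its vector of marginals $a_t$ is $\Gamma$-invariant. Listing its values at $h$, on column $k$ and on the inner nodes, we have

$$a_0=\Big(1,\,0,\,\frac1k\Big),\qquad a_1=\Big(0,\,\frac1k,\,\frac1k\Big),\qquad a_2=\Big(0,\,\frac2k,\,\frac{k-2}{k(k-1)}\Big).$$

These three vectors form a basis of the $\Gamma$-invariant vectors, and

$$e=a_0+\frac{k^2-2k+2}{k}\,a_1+\frac{k-1}{k}\,a_2 . \tag{3.1}$$

The coefficients in (3.1) are positive and their sum is $k+1/k$.

**Lemma 3.1.** *We have $\ell(F_k)=k$ and $\psi(F_k)=\psi_{\{h\}}(F_k)=\chi^*(F_k)=k+1/k$.*

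*Proof.* Let $\rho_i(S)$ be the number of nodes of $S$ in row $i$. For $j<k$ let $\kappa_j(S)$ be the number in column $j$, and set $\kappa_k:=1_h$. On stable sets these functions are 0/1 valued, with $\sum_i\rho_i=kz$ if $h\notin S$, and $\sum_j\kappa_j=kz$ if $h\in S$. Therefore

$$1-z=(1-z)^2+\frac1k\sum_{i=1}^k\big((1-1_h)(\rho_i-z)\big)^2+\frac1k\sum_{j=1}^k\big(1_h(\kappa_j-z)\big)^2 .$$

Each square has the form $(f+1_hg)^2$ with $f,g$ of degree at most 1. Hence, if $x$ vanishes on nonstable sets and $M_2(h;x)\succeq0$, then $\sum_vx_v\le kx_\emptyset$. This gives $\ell(F_k)\le k$, and shows that $\psi(F_k)$ and $\psi_{\{h\}}(F_k)$ are at least $(k^2+1)/k$. On the other hand, (3.1) is a fractional coloring of weight $k+1/k$. ∎

By (1.1), $\alpha(F_k^m)=k^m$ and $\chi^*(F_k^m)=(k+1/k)^m$. The next lemma allows us to concentrate on the stability number.

**Lemma 3.2.** *If $\mathrm{las}^{(r)}(F_k^m)>k^m$, then $\psi^{(r)}(F_k^m)<(k+1/k)^m$.*

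*Proof.* Let $\nu$ be an $r$-positive measure of mass 1 with $\nu(z)>1$. After averaging, we may assume that $\nu$ is invariant under the coordinatewise action of $\Gamma^m$. For $\tau\in\{0,1,2\}^m$, let $\pi_\tau$ and $a_\tau$ be the corresponding tensor products.

The vectors $a_\tau$ span the invariant vectors, so the marginal vector of $\nu$ can be written as $\sum_\tau b_\tau a_\tau$. Summing its entries gives $\sum_\tau b_\tau=\nu(z)>1$. By (3.1), we have $e=\sum_\tau c_\tau a_\tau$ with all $c_\tau>0$ and $\sum_\tau c_\tau=(k+1/k)^m$. For small $t>0$, the measure

$$t\nu+\sum_\tau(c_\tau-tb_\tau)\pi_\tau$$

is $r$-positive, has all marginals equal to 1, and has mass $(k+1/k)^m-t(\nu(z)-1)$. ∎

**3.2. Lowering the degree of a certificate.** In this subsection we fix $r\ge1$, and the constants implied by $O(\cdot)$ depend only on $r$. In particular, they do not depend on $k$ or on the graph $H$. Given $k\ge8$ and $0<\varepsilon\le1$, we set

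$$\eta:=\varepsilon+k^{-1/2}.$$

**Lemma 3.3.** *Assume that some function $q_0$ of degree at most $r$ satisfies (2.4) for $G=F_k[H]$. Then there are vector-valued functions $P,P'$ of degree at most $r-1$ on $\mathcal S(H)$ such that, for all $Y\in\mathcal S(H)$,*

$$\|P(Y)\|^2=1+O(\eta),\qquad \|P'(Y)\|^2=1+O(\eta), \tag{3.2}$$

$$\|P(\emptyset)-P'(\emptyset)\|^2=O(\eta), \tag{3.3}$$

$$\|P(Y)-P'(Y)\|^2\ge z(Y)-O(\eta). \tag{3.4}$$

*Proof.* We first restrict and symmetrize $q_0$. Fix a maximum stable set $T$ of $H$. Call a pair $(X,Y)\in\mathcal S(F_k-h)\times\mathcal S(H)$ *admissible* if $Y=\emptyset$ or all nodes of $X$ are inner. Then $(X\times T)\cup(\{h\}\times Y)$ is stable in $F_k[H]$, and we can define

$$q(X,Y):=\sqrt{k/|\Gamma|}\ \Big(q_0\big((\gamma(X)\times T)\cup(\{h\}\times Y)\big)\Big)_{\gamma\in\Gamma}.$$

This function has total degree at most $r$ in $(X,Y)$. The inner products $\langle q(X,Y),q(X',Y')\rangle$ are unchanged when the same $\gamma\in\Gamma$ is applied to $X$ and $X'$. By (2.4),

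$$\|q(X,Y)\|^2=k-|X|-z(Y)-\varphi(X,Y),\qquad 0\le\varphi\le\varepsilon k, \tag{3.5}$$

where $\varphi$ is $\Gamma$-invariant and has degree at most $2r$. In particular, $\|q\|\le\sqrt k$.

*Local estimates.* Fix $Y$ and omit it from the notation. For $v\in X$, set

$$d_v(X):=q(X\setminus v)-q(X).$$

Let $(X,Y)$ be admissible, let $A$ be the set of inner nodes of $X$, and assume that $|A|\ge k-4$. Every permutation of $A$ is induced by an element of $\Gamma$ fixing $X$, obtained by permuting the rows and the columns of $A$ simultaneously. We claim that, for distinct $v,w\in A$,

$$\|q(X\setminus v)\|^2-\|q(X)\|^2=1+O(\eta), \tag{3.6}$$

$$\|d_v(X)\|^2=1+O(\eta),\qquad \langle d_v(X),d_w(X)\rangle=O(\eta). \tag{3.7}$$

Apply Lemma 2.3 to $\varphi$ on the subsets of $A$, keeping $X\setminus A$ fixed. The differences $\varphi(X\setminus v)-\varphi(X)$ are all equal and their sum is $O(\varepsilon k)$. As $|A|\ge k/2$, this gives (3.6).

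Applying the lemma to $q$ in the same way shows that $\|\sum_{v\in A}d_v(X)\|^2$ and $\sum_{v\in A}\|d_v(X)\|^2$ are both $O(k)$. By symmetry, their difference equals $|A|(|A|-1)\langle d_v(X),d_w(X)\rangle$, so this inner product is $O(1/k)$. Since $\|q(X)\|^2\le4$ by (3.5), symmetry also gives

$$\langle q(X),d_v(X)\rangle=\frac1{|A|}\Big\langle q(X),\sum_{u\in A}d_u(X)\Big\rangle=O(k^{-1/2}).$$

Expanding $\|q(X\setminus v)\|^2=\|q(X)+d_v(X)\|^2$ and using (3.6) completes the proof of (3.7).

Next consider one of the following two operations on an inner node: deleting it, or (only if $Y=\emptyset$) moving it within its row to column $k$. Let $X^w$ be the result of applying the operation to $w$. We claim that, for distinct $v,w\in A$,

$$\|d_v(X^w)-d_v(X)\|=O(k^{-1/2}). \tag{3.8}$$

For $B\subseteq A$, let $X_B$ be the result of applying the operation to all nodes of $A\setminus B$. The pair $(X_B,Y)$ is admissible, and the incidence vector of $X_B$ is an affine function of that of $B$. Hence

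$$D(B):=\big(q(X_B\setminus v)-q(X_B)\big)_{v\in A}$$

has degree at most $r$. Lemma 2.3, applied to $q$ on the subsets of $X_B$, gives $\|D(B)\|^2=O(k)$. A second application, now to $D$, gives

$$\sum_{w\in A}\ \sum_{v\in A\setminus w}\|d_v(X^w)-d_v(X)\|^2=O(k).$$

All terms of this sum are equal by symmetry, which proves (3.8).

*Definition of $P$ and $P'$.* Set $M:=\{(i,i-1)\mid4\le i\le k\}$. This stable set consists of $k-3$ inner nodes and avoids rows $1,2,3$ and columns $1,2$. Writing $X+v$ for $X\cup\{v\}$, define

$$p_{ij}(Y):=q(M,Y)-q(M+(i,j),Y)\qquad(i,j\in\{1,2\}).$$

Only monomials containing the node $(i,j)$ survive in this difference, so $p_{ij}$ has degree at most $r-1$ in $Y$. We take $P:=p_{11}$ and $P':=p_{12}$. Since $p_{ij}=d_{(i,j)}(M+(i,j))$, relation (3.2) follows from (3.7).

*Proof of (3.3).* Let $Y=\emptyset$ and $v=(1,j)$ with $j\in\{1,2\}$. Starting from $M+v$, move $(4,3)$ and $(5,4)$ to column $k$, and then add the nodes $(2,3)$ and $(3,4)$. The resulting stable set $X$ has $k$ nodes, so $q(X)=0$ by (3.5).

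Each of the four steps is an operation covered by (3.8) or the reverse of one, and all sets involved have at least $k-4$ inner nodes. Thus $p_{1j}(\emptyset)$ is within distance $O(k^{-1/2})$ of $d_v(X)=q(X\setminus v)$. The set $X\setminus v$ does not depend on $j$, and (3.3) follows.

*Proof of (3.4).* Let $Y$ be arbitrary and $j\in\{1,2\}$. Set $M':=M+(3,3-j)$, $Q:=q(M')$, and $Q_i:=q(M'+(i,j))$ for $i=1,2$. Then

$$0\le\|Q_1+Q_2-Q\|^2=\|Q_1\|^2+\|Q_2\|^2-\|Q\|^2+2\langle Q-Q_1,Q-Q_2\rangle .$$

Here $\|Q_1\|^2\le1-z(Y)$ by (3.5), and $\|Q\|^2-\|Q_2\|^2=1+O(\eta)$ by (3.6). By (3.8), the vector $Q-Q_i$ is within distance $O(k^{-1/2})$ of $p_{ij}$, which has norm $O(1)$. Therefore

$$\langle p_{1j},p_{2j}\rangle\ge\tfrac12z(Y)-O(\eta).$$

On the other hand, applying (3.7) and (3.8) to $M+(1,j)+(2,3-j)$ gives $\langle p_{1j},p_{2,3-j}\rangle=O(\eta)$. Combining these relations for $j=1,2$, we obtain

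$$\langle p_{11}-p_{12},\ p_{21}-p_{22}\rangle\ge z(Y)-O(\eta).$$

The two vectors in this inner product have the same norm, as one sees by exchanging rows 1 and 2. Now (3.4) follows from the Cauchy–Schwarz inequality. ∎

We next use $P$ and $P'$ to bound the gap of $H$ at order $r-1$.

**Lemma 3.4.** *Under the assumption of Lemma 3.3, every $(r-1)$-positive measure $\nu$ on $H$ with mass 1 and nonnegative marginals satisfies*

$$\nu(z)\le32r^2+O\big(\sqrt\eta\,\|\nu\|\big).$$

*Proof.* Set $f:=\|P-P'\|^2$, and $f_v:=f(\{v\})-f(\emptyset)$ for $v\in V(H)$. We have

$$f+\|P+P'\|^2=2\|P\|^2+2\|P'\|^2 .$$

The thinning $\nu_\theta$ is $(r-1)$-positive, has mass 1 and has norm at most $\|\nu\|$. Thus (3.2) gives $0\le\nu_\theta(f)\le4+O(\eta\|\nu\|)$ for all $\theta\in[0,1]$. As $f$ has degree at most $2r$, Lemma 2.1 and Markov's inequality yield

$$\sum_vf_v\,\nu(1_v)\le32r^2+O(\eta\|\nu\|). \tag{3.9}$$

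It remains to compare $f_v$ with $1/\alpha(H)$. Set

$$J:=\{v\mid f_v<1/\alpha(H)\},\qquad \lambda:=\sum_{v\in J}\big(1/\alpha(H)-f_v\big)1_v .$$

Fix a stable set $Y\subseteq J$. Let $g(\theta)$ be the expected value of $f-z$ on a random subset of $Y$ in which each node is kept independently with probability $\theta$. Then $g$ is a polynomial of degree at most $2r$ with $g'(0)=-\lambda(Y)$. We have $g(0)=O(\eta)$ by (3.3), and $g\ge-O(\eta)$ on $[0,1]$ by (3.4). Also $g=O(1)$ on $[0,1]$ by (3.2), so two applications of Markov's inequality give $g''=O(1)$ there. By Taylor's formula,

$$\theta\lambda(Y)\le O(\eta)+O(\theta^2)\qquad(0\le\theta\le1).$$

Taking $\theta=\sqrt\eta/2$ gives $\lambda(Y)=O(\sqrt\eta)$. As $\lambda(Y)=\lambda(Y\cap J)$, this holds for all stable sets $Y$, and hence $\nu(\lambda)=O(\sqrt\eta\,\|\nu\|)$. Since the marginals of $\nu$ are nonnegative,

$$\nu(z)\le\sum_vf_v\,\nu(1_v)+\nu(\lambda),$$

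and the result follows from (3.9). ∎

**3.3. A gap at every order.** By Lemma 3.4, a large gap for $H$ at order $r-1$ forces some gap for $F_k[H]$ at order $r$, provided $k$ is large compared with the norm of the measure. Taking powers makes the new gap large again. Lemma 2.2 lets us do this with a norm bounded independently of $k$, so that the same graph $F_k$ can be used at every step.

**Theorem 3.5.** *For every $r\ge1$ there is an integer $k_r$ with the following property. For each $k\ge k_r$ there is $c>1$ such that, for all sufficiently large $m$,*

$$\psi^{(r)}(F_k^m)\le c^{-m}\chi^*(F_k^m)\qquad\text{and}\qquad\mathrm{las}^{(r)}(F_k^m)\ge c^m\alpha(F_k^m).$$

*Proof.* We prove the following statement by induction on $r\ge0$.

> There are $B_r$ and $k_r\ge8$ such that, for every $k\ge k_r$, some power of $F_k$ carries an $r$-positive measure $\nu$ with mass 1, nonnegative marginals, $\nu(z)\ge33(r+1)^2$ and $\|\nu\|\le B_r$.

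For $r=0$, take the graph $F_k^0=K_1$, with weight $33$ on its node and weight $-32$ on the empty set.

Let $r\ge1$. Choose $\varepsilon\in(0,1]$ and $k_r\ge k_{r-1}$ so that the error term in Lemma 3.4 is less than 1 whenever $k\ge k_r$ and $\|\nu\|\le B_{r-1}$. These choices depend only on $r$.

Given $k\ge k_r$, let $H$ and $\nu$ be the power of $F_k$ and the measure provided by the statement for $r-1$. Since $\nu(z)\ge33r^2$, Lemma 3.4 shows that no function of degree at most $r$ satisfies (2.4) for $F_k[H]$. Lemma 2.2 then provides $\delta\in(0,1]$ and an $r$-positive measure $\mu$ of mass 1 on $F_k[H]$ with

$$\mu(z)=1+\delta,\qquad \|\mu\|\le1+2\delta/\varepsilon\le(1+\delta)^{2/\varepsilon}.$$

Let $j$ be the least integer with $(1+\delta)^j\ge33(r+1)^2$, so that $(1+\delta)^j\le66(r+1)^2$. By Lemma 2.1, $\mu^{\otimes j}$ is an $r$-positive measure of mass 1 on a power of $F_k$, with

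$$\mu^{\otimes j}(z)=(1+\delta)^j,\qquad \|\mu^{\otimes j}\|\le B_r:=\big(66(r+1)^2\big)^{2/\varepsilon}.$$

Its marginals are nonnegative, since $1_v=1_v^2$ and $r\ge1$. This completes the induction.

Thus, for $r\ge1$ and $k\ge k_r$, there is $m_0\ge1$ with $\mathrm{las}^{(r)}(F_k^{m_0})>\alpha(F_k^{m_0})$. By Lemma 3.2, also $\psi^{(r)}(F_k^{m_0})<\chi^*(F_k^{m_0})$. Let $c_0>1$ be the smaller of the two ratios $\mathrm{las}^{(r)}/\alpha$ and $\chi^*/\psi^{(r)}$ for this graph. By (1.1) and (2.3), both ratios for $F_k^m$ are at least $c_0^{\lfloor m/m_0\rfloor}$. The theorem follows for $m\ge m_0$, with $c:=c_0^{1/(2m_0)}$. ∎

Say that $G$ is *exact at order $r$* if the marginal vector of every $r$-positive measure of mass 1 lies in the stable set polytope of $G$.

**Corollary 3.6.** *Let $r\ge2$.*

(i) *If a graph parameter satisfies $\psi\le\beta\le\psi^{(r)}$, then $\beta(G[H])<\beta(G)\beta(H)$ for some graphs $G,H$. The same holds for $\beta=\max_K\psi_K$.*

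(ii) *If a graph parameter satisfies $\mathrm{las}^{(r)}\le\beta\le\ell$, then $\beta(G[H])>\beta(G)\beta(H)$ for some graphs $G,H$.*

(iii) *There are a graph $G$ exact at order 2 and a graph $H$ exact at order $r$ such that $G[H]$ is not exact at order $r$.*

*Proof.* If (i) failed, Lemma 3.1 would give $\psi^{(r)}(F_k^m)\ge\beta(F_k)^m=\chi^*(F_k^m)$ for all $k$ and $m$, contradicting Theorem 3.5. The proof of (ii) is analogous.

For (iii), note that $F_k-h$ is the line graph of a bipartite graph and hence is perfect. On the stable sets of a perfect graph, every nonnegative function of degree at most 1 is a sum of squares of functions of degree at most 1 [13]. Apply this separately to the stable sets of $F_k$ that avoid $h$ and to those that contain $h$, and multiply the two representations by $(1-1_h)^2$ and $1_h^2$, respectively. This shows that $F_k$ is exact at order 2. Now let $k\ge k_r$, let $m$ be the least exponent for which $F_k^m$ is not exact at order $r$, and take $G=F_k$ and $H=F_k^{m-1}$. ∎

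## 4. An approximate product rule

We now bound the loss that can occur in a product. The idea is to trade a certificate for $\psi^{(r)}(G)$ for an inequality between $p$th powers, which can be substituted into itself without raising the degree. The same feature underlies the inductive sum-of-squares proofs of hypercontractivity in [1].

Fix $r\ge1$ and an even integer $p\ge4r$, and set

$$\varepsilon(r,p):=\frac{38r+5\log_2p}{p-1}.$$

For $G=(V,E)$, consider polynomials in real variables $y_v$ ($v\in V$). Let $\mathcal C(G)$ be the convex cone generated by the following polynomials of degree at most $p$: the products of a monomial and a square, and the real multiples of monomials whose support contains an edge. Call $w\in\mathbb R_+^V$ *good* for $G$ if

$$J_w(y):=\sum_vw_vy_v^p-(w^Ty)^p\in\mathcal C(G).$$

**Lemma 4.1.** *If $w$ is good for $G$, then $w(V)\le\psi^{(p)}(G)$. If moreover $w'$ is good for $H$, then $w\otimes w'$ is good for $G[H]$.*

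*Proof.* On the incidence vectors of stable sets, each generator of $\mathcal C(G)$ vanishes or is the square of a function of degree at most $p$. Let $\mu$ be $p$-positive with all marginals 1, and set $L(S):=w(S)$. Then $\mu(L^p)\le\mu(L)=w(V)$. The polynomial $t^p-pt+p-1$ is nonnegative on $\mathbb R$, hence a sum of squares. Therefore

$$0\le\mu(L^p)-p\,\mu(L)+(p-1)\mu(1)\le(p-1)\big(\mu(1)-w(V)\big),$$

which proves the first assertion.

For the second one, set $y'_v:=\sum_jw'_jy_{(v,j)}$. Then

$$J_{w\otimes w'}(y)=\sum_vw_v\,J_{w'}\big(y_{(v,\cdot)}\big)+J_w(y').$$

The terms of the first sum lie in $\mathcal C(G[H])$. So does $J_w(y')$, since the linear forms $y'_v$ have nonnegative coefficients and every monomial of $y'_uy'_v$ corresponds to an edge of $G[H]$ when $uv\in E$. ∎

**Lemma 4.2.** *Every graph $G$ with $n\ge2$ nodes has a good vector of total weight at least $n^{-\varepsilon(r,p)}\psi^{(r)}(G)$.*

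*Proof.* Program (2.2) is strictly feasible once it is restricted to stable sets: put a small weight on every stable set and adjust the weights of the singletons. By duality, there are $w\in\mathbb R^V$ and $q$ of degree at most $r$ with

$$w(V)=\psi^{(r)}(G),\qquad 1-w(S)=\|q(S)\|^2\quad(S\in\mathcal S(G)).$$

Set $W:=\{v\mid w_v\ge1/(np)\}$. As $\psi^{(r)}(G)\ge1$, we have $w(W)\ge(1-1/p)\psi^{(r)}(G)$. From now on we restrict $w$, $q$ and the variables to $W$; the final vector is extended by zeros. Then $\|q(S)\|\le1$, so $\|q_I\|\le2^{|I|}$ by Möbius inversion.

View $q$ as the multilinear polynomial $\sum_Iq_Iy^I$, with $I$ ranging over stable sets, and let $\partial_Tq$ be its derivative with respect to the variables in $T$. The expectation of $\|q\|^2$ at independent 0/1 variables with means $y_v$ equals

$$\sum_{|T|\le r}y^T\prod_{v\in T}(1-y_v)\ \|\partial_Tq(y)\|^2, \tag{4.1}$$

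as one sees by expanding $q$ around $y$. Thus (4.1) is a multilinear polynomial of degree at most $2r$ that agrees with $1-w^Ty$ on stable sets. The two therefore differ only by monomials containing an edge.

Set $s:=p/2-r$, so that $r\le s$ and $p\le4s$. Let $g_T$ be the Taylor polynomial of degree $s$ of $\prod_{v\in T}\sqrt{1-y_v}$ at the origin. The absolute values of its coefficients sum to at most $2^{|T|}$. Moreover, $g_T^2$ equals $\prod_{v\in T}(1-y_v)$ plus terms of degree greater than $s$. Replacing this product by $g_T^2$ in (4.1), we obtain

$$1-w^Ty+R(y)\in\mathcal C(G).$$

Here all monomials of $R$ have degree in $(s,p]$, and the absolute values of the coefficients of $R$ sum to at most

$$\Big(\sum_T2^{|T|}\sum_{I\supseteq T}\|q_I\|\Big)^2\le\Big(\sum_{|I|\le r}6^{|I|}\Big)^2\le(6n+1)^{2r}\le n^{8r}.$$

By a theorem of Hurwitz (see [15]), the form $\sum_i(\beta_i/p)t_i^p-\prod_it_i^{\beta_i}$ is a sum of squares whenever the nonnegative integers $\beta_i$ sum to the even number $p$. Set $\rho:=(pn^{8r})^{1/s}$ and apply this to the quantities $1$ and $\rho y_v$. It follows that

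$$\rho^{-s}\Big(1+\rho^p\sum_vy_v^p\Big)-y^\beta\in\mathcal C(G)$$

for every monomial $y^\beta$ of degree in $(s,p]$. We use this for the positive terms of $R$, and cancel its negative terms by adding monomials. This gives

$$1+\frac1p-w^Ty+\frac{\rho^p}{p}\sum_vy_v^p\in\mathcal C(G).$$

Now substitute $(1+2/p)\,y/(w^Ty)$ for $y$ and multiply by $p(w^Ty)^p$. This operation preserves $\mathcal C(G)$, because $w\ge0$ and all generators have degree at most $p$. Hence

$$(1+2/p)^p\rho^p\sum_vy_v^p-(w^Ty)^p\in\mathcal C(G).$$

We have $(1+2/p)^p\le8$, $\rho^p\le(pn^{8r})^4$ and $npw_v\ge1$. Thus $C\sum_vw_vy_v^p-(w^Ty)^p\in\mathcal C(G)$ for $C:=8p^5n^{32r+1}$, which means that $C^{-1/(p-1)}w$ is good.

Since $(1-1/p)^{p-1}\ge1/3$, the total weight of this vector is at least $(3C)^{-1/(p-1)}\psi^{(r)}(G)$. Finally, $3C\le n^{38r+5\log_2p}$ because $n\ge2$. ∎

**Theorem 4.3.** *Let $r\ge1$, let $p\ge4r$ be even, and let $G$ be the lexicographic product of graphs $G_1,\dots,G_m$. Then*

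$$\psi^{(r)}(G)\ \le\ \prod_{i=1}^m\psi^{(r)}(G_i)\ \le\ |V(G)|^{\varepsilon(r,p)}\,\psi^{(p)}(G).$$

*Proof.* The first inequality follows from (2.3). For the second one, factors with a single node can be omitted. Take a good vector for each remaining factor as in Lemma 4.2, and apply Lemma 4.1 to their tensor product. ∎

**Remarks.** The threshold $k_r$ produced by the proof of Theorem 3.5 grows like a tower of exponentials in $r$, and the proof gives no explicit value for $c$ or for the number of factors needed. We do not know the true growth of $k_r$.

The disjunctive product, in which two pairs are adjacent when they are adjacent in either coordinate, contains the lexicographic product as a spanning subgraph. Hence (1.4) holds for it as well. Our proof of Theorem 3.5 does not extend to that product, since Lemma 3.3 lets $Y$ vary independently of $T$. We leave open whether the theorem itself does.

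## References

[1] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer and Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, in Proc. 44th ACM STOC, 2012, pp. 307–326.

[2] T. Cubitt, L. Mančinska, D. Roberson, S. Severini, D. Stahlke and A. Winter, Bounds on entanglement assisted source-channel coding via the Lovász $\vartheta$ number and its variants, arXiv:1310.7120.

[3] U. Feige, Randomized graph products, chromatic numbers, and the Lovász $\vartheta$-function, Combinatorica, 17 (1997), pp. 79–90.

[4] Y. Filmus, H. Hatami, N. Keller and N. Lifshitz, On the sum of the $L_1$ influences of bounded functions, Israel J. Math., 214 (2016), pp. 167–192.

[5] M. Grötschel, L. Lovász and A. Schrijver, Relaxations of vertex packing, J. Combin. Theory Ser. B, 40 (1986), pp. 330–343.

[6] N. Gvozdenović and M. Laurent, The operator $\Psi$ for the chromatic number of a graph, SIAM J. Optim., 19 (2008), pp. 572–591.

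[7] N. Gvozdenović and M. Laurent, Computing semidefinite programming lower bounds for the (fractional) chromatic number via block-diagonalization, SIAM J. Optim., 19 (2008), pp. 592–615.

[8] D. E. Knuth, The sandwich theorem, Electron. J. Combin., 1 (1994), A1.

[9] J. B. Lasserre, An explicit equivalent positive semidefinite program for nonlinear 0-1 programs, SIAM J. Optim., 12 (2002), pp. 756–769.

[10] M. Laurent, Strengthened semidefinite programming bounds for codes, Math. Program., 109 (2007), pp. 239–261.

[11] L. Lipták and L. Tunçel, The stable set problem and the lift-and-project ranks of graphs, Math. Program., 98 (2003), pp. 319–353.

[12] L. Lovász, Normal hypergraphs and the perfect graph conjecture, Discrete Math., 2 (1972), pp. 253–267.

[13] L. Lovász, Stable sets and polynomials, Discrete Math., 124 (1994), pp. 137–153.

[14] N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complexity, 4 (1994), pp. 301–313.

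[15] B. Reznick, Forms derived from the arithmetic-geometric inequality, Math. Ann., 283 (1989), pp. 431–464.

[16] D. E. Roberson, Conic formulations of graph homomorphisms, arXiv:1411.6723.

[17] E. R. Scheinerman and D. H. Ullman, Fractional Graph Theory, Wiley, New York, 1997.

[18] M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, in Proc. 41st ACM STOC, 2009, pp. 303–312.

[19] P. Vrana, Probabilistic refinement of the asymptotic spectrum of graphs, arXiv:1903.01857.
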